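\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bc}{\mathbf{c}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The metastatistical extrapolation horizon: exact exponents at normal and bounded tails under log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk assessment often concerns return periods $T$ far beyond the number $m$ of observed blocks.
Sandbichler and Hell proposed a non-parametric metastatistical estimator for this task and linked reliable extrapolation to the condition $m<Cn^{1+\gamma/2}$, where $n$ is the block size and $\gamma$ the extreme value index.
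We ask what any method can achieve.
Each observation is an unobserved block effect plus an independent residual, and both laws are known only to be log-concave.
We seek confidence intervals that are valid over this class and have vanishing relative width.
Without a block effect, or from block maxima alone, $T=o(m)$ is necessary.
If both laws happen to be normal, with effect-to-residual variance ratio $\rho\ge1$, and $n\ge2$ is fixed, the critical exponent in $T=m^t$ is exactly $(1+1/\rho)\tanh(\theta)/\theta$, where $\cosh\theta=1+1/(n\rho)$.
For equal variances, two observations per block already give $1.548\ldots$
We also find the exact exponent for smooth bounded tails of power type, with $n$ at most polynomial in $m$.
It exceeds one only in a window of values of $\log m/\log n$, and this window is non-empty exactly when the residual has extreme value index above $-1/2$.
\end{abstract}

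\noindent\textbf{Keywords:} Extreme Value Theory, Metastatistics, Lower bounds, Log-concavity, Deconvolution

\bigskip

Dams, drains and load-bearing components are designed against events rarer than anything on record.
With $m$ years of data, or $m$ micrographs, the return period $T$ of interest is often much larger than $m$.
Classical Extreme Value Theory closes this gap with an asymptotic model for the tail~\cite{dHF}.
It is less clear how much of the gap can be closed without such a model.

The Metastatistical Extreme Value framework~\cite{MI} uses all $n$ observations in each block and lets their distribution vary between blocks.
Its usual implementations are parametric, and their reliability has been questioned~\cite{SLK,SAC}.
Powers of a kernel distribution estimator offer a non-parametric alternative~\cite{Mor}.
Sandbichler and Hell~\cite{SH,SHc} average such powers over blocks to form the Data-Driven Extreme Value Distribution (DDEVD).
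For independent and identically distributed observations with extreme value index $\gamma>-1/2$, they obtain the condition
\begin{equation}\label{eq:SH}
 m<C\,n^{1+\gamma/2}
\end{equation}
from the Hessian of a bandwidth criterion, and they interpret it as the region of reliable extrapolation.
The condition does not involve $T$, so it leaves open how far the DDEVD, or any improvement of it, can reach.

Here we determine that reach for two families of tails in the simplest model with variation between blocks,
\begin{equation}\label{eq:model}
 X_{ij}=S_i+Z_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n .
\end{equation}
The block effects $S_i\sim H$ and the residuals $Z_{ij}\sim F$ are independent and unobserved.
On a logarithmic working scale, $S_i$ describes a scale parameter that changes from year to year.
The setting analysed in~\cite{SH} has a constant $S_i$.
The statistician knows only that $H$ and $F$ are log-concave, as are the logarithms of Weibull, gamma and log-normal variables.
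We call a return period \emph{certifiable} if some confidence interval is valid for all such pairs and determines it with vanishing relative error at the true pair.
The \emph{horizon exponent} is the number $\kappa$ such that $T=m^t$ is certifiable for $0<t<\kappa$ and not for $t>\kappa$.

It is well known that a sum can be extrapolated by recombining its parts.
This is the joint probability method for tides and surges~\cite{PV}, and Huang, Lam and Liu~\cite{HLL} study the data needed to estimate tail probabilities of long sums.
In both cases the summands are observed.
Shape constraints have been used to bound unobserved tails~\cite{LM} and to study the tails of density estimators~\cite{RD}.
Latent summands can be identified from repeated measurements~\cite{Kot}, with convergence rates in absolute error~\cite{LV}.
We know of no earlier result that locates the limit of relative accuracy in the tail when the summands are latent.
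Our two main theorems do so with matching upper and lower bounds.

\section*{Results}

\subsection*{Locating the record barrier}

An elementary truncation argument sets the scale of the problem (Supplementary Information, Proposition~\ref{prop:record}).
If the block effect is constant, certifiability requires $T=o(m)$, whatever the block size.
In the setting of~\cite{SH}, therefore, no relation between $m$ and $n$ guarantees relative accuracy beyond the record.
The same barrier holds at every log-concave pair for methods that see only block maxima.
For arbitrary methods and log-concave pairs, $T=o(m^2)$ is necessary.
Horizon exponents thus lie between $1$ and $2$.

\subsection*{Extrapolating from two observations per block}

Suppose that $n\ge2$ is fixed and that, unknown to the statistician, both laws are normal, with $\rho=\operatorname{Var}S_i/\operatorname{Var}Z_{ij}\ge1$.
No individual block effect can then be estimated consistently.
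Nevertheless, the record barrier is passed by a power of $m$.
We prove (Theorem~\ref{thm:normal}) that
\begin{equation}\label{eq:kappaN}
 \kappa=\Bigl(1+\frac1\rho\Bigr)\frac{\tanh\theta}{\theta},
 \qquad \cosh\theta=1+\frac1{n\rho}.
\end{equation}
This exceeds one because $\sinh\theta>\theta$.
For $\rho=1$ and $n=2$ it equals
\[
 \frac{\sqrt5}{3\log\bigl((1+\sqrt5)/2\bigr)}=1.548\ldots
\]
Still for $\rho=1$, it is about $1.663$ at $n=3$ and $1.878$ at $n=10$, and it behaves like $2-4/(3n)$ for large $n$.
Since $m\to\infty$ with $n$ fixed, this extrapolation takes place outside every region of the form $m<Cn^c$.

The data determine the moment generating functions of the two summands on a region of the complex plane.
The maximum principle on a ring between two confocal ellipses, together with log-concavity, carries this information further along the real axis.
Exactly where that argument stops, one can add a bump to $H$ and hide it from the data with a small oscillating correction.

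\subsection*{A stability law for bounded tails}

Bounded tails, which~\cite{SH} report for grain sizes, do impose an upper limit on $m$ in terms of $n$.
Let $F$ and $H$ have smooth log-concave densities, with upper tail probabilities that vanish at the endpoint like powers $\alpha\ge1$ and $\beta>1$ of the distance.
Reflected gamma laws are examples, and Section~\ref{sec:bounded} gives the precise conditions.
The residual has extreme value index $\gamma=-1/\alpha$, and a single observation has index $\gamma_X=-1/(\alpha+\beta)$.
If $\log n/\log m\to\nu\in[0,\infty)$, then (Theorem~\ref{thm:bounded})
\begin{equation}\label{eq:kappaB}
 \kappa=\max\bigl\{1,\;(\alpha+\beta)d_*-\nu\bigr\},
 \qquad
 d_*=\min\Bigl\{\frac1\beta,\ \frac{1+\nu}{\alpha},\ \frac\nu2\Bigr\}.
\end{equation}
The first two terms in $d_*$ measure how closely the sampled effects and residuals approach their endpoints.
The third arises because the effects are latent.
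A block reveals its effect to within about $n^{-1/2}$, and we show that deconvolution cannot gain a further power of $m$.

Consequently $\kappa>1$ if and only if
\begin{equation}\label{eq:law}
 \frac\beta\alpha\;<\;\lim\frac{\log m}{\log n}\;<\;\frac{\alpha+\beta}2-1=-1-\frac1{2\gamma_X}.
\end{equation}
This window is non-empty exactly when $\gamma>-1/2$.
Condition~\eqref{eq:SH} is neither necessary nor sufficient for extrapolation in this model, whether it is read with $\gamma$ or with $\gamma_X$.
It fails for $(\alpha,\beta)=(6,3)$ and $m=n$, where $\kappa=2$, the largest possible value.
It holds for $(\alpha,\beta)=(2.2,1.2)$ and $m\sim n^{3/4}$, where $\kappa=1$.

Inside the window, the form of the estimator matters.
For each $1<t<\kappa$ we exhibit three sequences of pairs at which our interval succeeds, while every average of single-block fits fails at one or more of them (Proposition~\ref{prop:average}).
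This covers the DDEVD with any kernel, transformation and bandwidths that are fixed in advance or computed within each block.

\section*{Discussion}

The results support one premise of~\cite{SH}: ordinary observations can carry information about extremes that the maxima lack, even without a parametric tail model.
In model~\eqref{eq:model}, the information that reaches beyond the record comes from variation between blocks.
An unprecedented event may combine a block effect and a residual of sizes that have each occurred before.
Using this fact requires combining different blocks, which an average of separate fits does not do.

Several limitations remain.
Our statements are asymptotic in $m$ and give no numerical guarantee for a ten-year record.
They rely on additivity, independence and log-concavity, and they leave the boundary case $t=\kappa$ open in general.
Our intervals are defined by an optimisation over all log-concave pairs, for which we give no algorithm.
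For normal laws with $\rho<1$, we prove only that~\eqref{eq:kappaN} is an upper bound.
We address the interpretation of~\eqref{eq:SH} as a criterion for extrapolation, and we do not examine the Hessian calculation behind it.
Finally, the plug-in bandwidths of~\cite{SH} pool information across blocks, so Proposition~\ref{prop:average} does not cover them.
The upper limits in~\eqref{eq:kappaN} and~\eqref{eq:kappaB} apply to all methods.

\section*{Methods}

\subsection*{Certifiable return periods}

Let $\cC$ be the class of pairs $(H,F)$ in which each law is a point mass or has a log-concave density.
For a generic block put $W=\max_jZ_j$, with distribution function $G=F^n$, and $M=S+W$.
The target at level $y$ is
\[
 p=\PP(M>y)=1-\int F(y-s)^n\,\dd H(s),\qquad T=1/p .
\]
Limits are taken as $m\to\infty$, and $n$, $y$ and the pair may depend on $m$.
We write $L=\log m$.
Random intervals $I_m$ are \emph{honest} if $\liminf_m\inf_{\cC}\PP(p\in I_m)\ge0.95$.
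The level $y$ is \emph{certifiable} at $(H,F)$ if some honest intervals satisfy
\[
 \sup_{q\in I_m}|q/p-1|\to0\quad\text{in probability under }(H,F).
\]
Any other confidence level in $(0,1)$ gives the same results.

\subsection*{The interval for fixed block size}

Let $\hat P$ be the empirical law of the $m$ blocks in $\R^n$.
Retain a pair in $\cC$ if its block law $\tilde P$ satisfies
\begin{equation}\label{eq:band}
 \bigl|\tilde P(B)^{1/2}-\hat P(B)^{1/2}\bigr|\le L/\sqrt m
 \quad\text{for every open half-space }B .
\end{equation}
Report the smallest interval that contains the targets of all retained pairs.
The construction does not use normality or $\rho$.

\subsection*{The interval for long blocks}

Suppose that $\omega_m=\sqrt{L/n}\to0$.
By moving a constant between the summands, normalise every pair so that $F$ has median zero.
Let $\hat S_i$ be the order statistic of rank $\lceil n/2\rceil$ in block $i$, and put $\hat W_i=\max_jX_{ij}-\hat S_i$.
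Let $\hat r$ be the largest, over all blocks, of the distances between the order statistics of ranks $\lceil n(1/2\pm\omega_m)\rceil$.
Write $\hat J_S$ and $\hat J_W$ for the empirical survival functions of the $\hat S_i$ and the $\hat W_i$.
Retain a pair if, for all $x$, its block effect $\tilde S$ satisfies
\begin{equation}\label{eq:band2}
 \hat J_S(x+\hat r)^{1/2}-\frac L{\sqrt m}\le\PP(\tilde S>x)^{1/2}\le\hat J_S(x-\hat r)^{1/2}+\frac L{\sqrt m},
\end{equation}
and its residual maximum $\tilde W$ satisfies the same inequalities with $\hat J_W$.
Again report the smallest interval containing the retained targets.

\subsection*{Origin of the techniques}

Lower bounds that alter an unobserved tail go back to Bahadur and Savage~\cite{BS}, and truncation is also the main device of~\cite{HLL}.
Separating latent summands through their joint transform is the idea of Kotlarski~\cite{Kot}.
The bound $|\E\ee^{\zeta Y}|\le\E\ee^{Y\Re\zeta}$ is classical in the study of decompositions of the normal law~\cite{LO}.
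Polyanskiy and Wu~\cite{PW1} use complex analysis to obtain sharp rates in other extrapolation problems.
Hermite perturbations of normal mixtures appear in~\cite{Kim,PW2}, and perturbations with vanishing moments are standard in deconvolution~\cite{Fan}.
To our knowledge, the exponents~\eqref{eq:kappaN} and~\eqref{eq:kappaB} and the continuation result in Lemma~\ref{lem:cont} are new.

\clearpage
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}
\begin{center}{\Large\textbf{Supplementary Information}}\end{center}

\section{Certifiable Return Periods: Tools and Elementary Limits}

\subsection{Notation and cited results}

A tilde marks quantities of an alternative pair.
We write $\bar H=1-H$, and $\phi$ and $\bar\Phi$ for the standard normal density and survival function.
Positive constants $c,C$ do not depend on $m$ and may change from line to line.
Log-concave laws are closed under affine maps, convolution and conditioning on a half-line, and their distribution and survival functions are log-concave~\cite{SW}.
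In particular $W$, with density $nF^{n-1}f$, and $M$ have log-concave laws.
We use three further results.

\begin{itemize}
\item[(T1)] Let $\hat P$ be the empirical law of $m$ independent points from any law $P$ on $\R^k$.
Then $|\hat P(B)^{1/2}-P(B)^{1/2}|\le L/\sqrt m$ for all open half-spaces $B$, except with probability at most $8(2m+1)^{k+1}\ee^{-L^2/4}$.
This follows from the relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL}.

\item[(T2)] Let $g_m$ be log-concave functions with $\int\ee^{sx}g_m(x)\,\dd x\to\ee^{s^2/2}$ for all $s$ in some open interval.
Then $\sup_x\ee^{C|x|}|g_m(x)-\phi(x)|\to0$ for every $C$.
To see this, tilt by a point of the interval and normalise.
The resulting log-concave densities converge weakly to a normal density, and such convergence is uniform with every exponential weight~\cite[Proposition~2]{CS}.

\item[(T3)] Let a real homogeneous polynomial of degree $k$ be bounded in modulus by $1$ on the unit ball of a Euclidean space.
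Then its symmetric $k$-linear form has norm at most $1$~\cite{Ban}.
Hence its second derivatives along unit vectors are bounded by $k(k-1)$ on that ball.
\end{itemize}

All our lower bounds on certifiability use the following observation.

\begin{lemma}\label{lem:two}
Suppose that pairs $(\tilde H,\tilde F)\in\cC$ have data laws contiguous to those of $(H,F)$, and that $\tilde p/p\not\to1$.
Then $y$ is not certifiable at $(H,F)$.
\end{lemma}

\begin{proof}
If $\sup_{q\in I_m}|q/p-1|\to0$ in probability under $(H,F)$, the same holds under $(\tilde H,\tilde F)$.
The probability of covering $\tilde p$ then tends to zero along a subsequence.
\end{proof}

\subsection{The record barrier}

\begin{proposition}\label{prop:record}
If $y$ is certifiable at $(H,F)\in\cC$, then $T=o(m^2)$.
If in addition $H$ or $F$ is a point mass, or the intervals use only the block maxima, then $T=o(m)$.
\end{proposition}

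\begin{proof}
Write $S=H^{-1}(1-U)$ and $Z_j=F^{-1}(U_j)$ with independent uniform variables.
Then $V=1-(\max_jU_j)^n$ is uniform, and $M$ is a non-increasing function of $U$ and $V$.
Conditioning on $U>1/m$ and $V>1/m$ truncates $H$ and $F$ and gives another pair in $\cC$.
For $m\ge2$ its data law is at most $(1-1/m)^{-2m}\le16$ times the original law, and
\[
 \tilde p=(1-1/m)^{-2}\,\PP(M>y,\ U>1/m,\ V>1/m).
\]
If $M\le y$ at $U=V=1/m$, then $\tilde p=0$.
Otherwise the event $\{U,V\le1/m\}$ has been removed from $\{M>y\}$.
In both cases $\tilde p/p\le(1+o(1))(1-T/m^2)_+$, and Lemma~\ref{lem:two} gives $T=o(m^2)$.

If one law is a point mass, $M$ depends on only one of $U$ and $V$, so $m^2$ can be replaced by $m$.
Finally, consider the pair in $\cC$ with residual zero and block effect distributed as $M$.
It has the same target and the same law of block maxima as $(H,F)$.
Intervals that use only maxima therefore certify $y$ there too, and the previous case applies.
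\end{proof}

If $H$ is a point mass, the alternative in this proof again has independent and identically distributed observations.
Log-concavity serves only to keep it in $\cC$.
In a class of smooth laws with a given extreme value index, one can instead taper the density smoothly to a small constant multiple of itself.
This preserves the index and approximates the truncation arbitrarily well in total variation.

\section{The Exact Horizon for Fixed Block Size}

\begin{theorem}[Normal summands]\label{thm:normal}
Fix $n\ge2$ and $\rho\ge1$, and let $H=N(0,\rho)$ and $F=N(0,1)$.
Let $y$ have return period $m^t$, and define $\kappa$ by~\eqref{eq:kappaN}.
If $0<t<\kappa$, the interval defined by~\eqref{eq:band} certifies $y$.
If $t>\kappa$, then $y$ is not certifiable.
The second assertion holds for every $\rho>0$.
\end{theorem}

For $v=\cosh\theta>1$ put $\Theta(v)=\tanh(\theta)/\theta<1$.
In this section $\varepsilon_m$ denotes a deterministic sequence of the form $m^{-1/2+o(1)}$, which may change from line to line.
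For a random variable $Y$ define
\[
 R_Y(\zeta)=\ee^{-\zeta^2/2}\,\E\ee^{\zeta Y}-1 .
\]

\subsection{From tail probabilities to transforms}

\begin{lemma}\label{lem:proj}
Let $Y$ be log-concave, with $|\PP(\pm Y>u)^{1/2}-\bar\Phi(u)^{1/2}|\le2L/\sqrt m$ for both signs and all $u\ge0$.
For large $m$ and $(\Re\zeta)^2\le L$, the transform $R_Y(\zeta)$ exists and
\[
 |R_Y(\zeta)|\le C|\zeta|L^4m^{-1/2}\,\ee^{|\zeta|^2/2}.
\]
\end{lemma}

\begin{proof}
Define $u_1$ by $\bar\Phi(u_1)=L^4/m$, so that $u_1\sim\sqrt{2L}$ and $u_1\le\sqrt{2L}$.
Let $J(u)$ be either of $\PP(\pm Y>u)$.
On $[0,u_1]$ we have $J/\bar\Phi\to1$ uniformly and $|J-\bar\Phi|\le6Lm^{-1/2}\ee^{-u^2/4}$.
Since $\bar\Phi(u_1)/\bar\Phi(u_1-1)\le\ee^{-(u_1-1)}$, log-concavity gives
\[
 \max\{J(u),\bar\Phi(u)\}\le2L^4m^{-1}\ee^{-(u_1-2)(u-u_1)},\qquad u\ge u_1 .
\]
For $0\le\xi\le\sqrt L$ it follows that
\[
 \int_0^\infty\ee^{\xi u}|J-\bar\Phi|\,\dd u
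 \le CLm^{-1/2}\ee^{\xi^2}+CL^4m^{-1}\ee^{\xi u_1}
 \le CL^4m^{-1/2}\ee^{\xi^2},
\]
because $\xi u_1\le\xi^2+u_1^2/4\le\xi^2+L/2$.
Now take $\xi=|\Re\zeta|$ and use
\[
 \E\ee^{\zeta Y}=1+\zeta\int_0^\infty\bigl\{\ee^{\zeta u}\PP(Y>u)-\ee^{-\zeta u}\PP(-Y>u)\bigr\}\,\dd u
\]
together with $|\ee^{-\zeta^2/2}|\,\ee^{\xi^2}=\ee^{|\zeta|^2/2}$.
\end{proof}

\subsection{Continuation between confocal ellipses}

The bound assumed in the next lemma is small only when $v|\zeta|^2<L$.
The conclusion extends much further along the real axis.

\begin{lemma}\label{lem:cont}
Fix $v=\cosh\theta>1$ and $0<b<\Theta(v)$, and put
\[
 \Omega(v,b)=\bigl\{\zeta\in\mathbb C:(v-1)|\zeta|^2\le bL,\ \ v(\Re\zeta)^2\le L\bigr\}.
\]
Let $Y=Y_m$ be log-concave, with $|R_Y(\zeta)|\le\varepsilon_m\ee^{v|\zeta|^2/2}$ on $\Omega(v,b)$.
Then $R_Y(\xi)\to0$ uniformly over real $\xi$ with $\xi^2\le2bL$.
\end{lemma}

\begin{proof}
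Write $R=R_Y$.
By hypothesis $R\to0$ on bounded sets, so $Y$ has a density $f_Y$ for large $m$.
Suppose that the conclusion fails.
The moment generating function of a log-concave law is continuous as a map into $(0,\infty]$.
Along a subsequence there are therefore a constant $\eta\in(0,1)$ and a smallest $\lambda\in(0,\sqrt{2bL}]$ with $\max|R(\pm\lambda)|=\eta$.
Then $\lambda\to\infty$, and after reflecting $Y$ we may assume $|R(\lambda)|=\eta$.
Since $|\E\ee^{\zeta Y}|\le\E\ee^{Y\Re\zeta}$,
\begin{equation}\label{eq:ridge}
 |R(\zeta)|\le3\,\ee^{(\Im\zeta)^2/2}\qquad\text{for }|\Re\zeta|\le\lambda .
\end{equation}

Put $a=\lambda/\sinh\theta$ and $\zeta=a\sinh(\sigma+i\tau)$, with $\theta/2\le\sigma\le\theta$ and $\tau\in\R/2\pi\mathbb Z$.
These points fill a ring inside the strip $|\Re\zeta|\le\lambda$.
On the outer ellipse $\sigma=\theta$ we have $(\Im\zeta)^2=a^2v^2(1-\cos2\tau)/2$.
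On the inner ellipse $\sigma=\theta/2$,
\[
 |\zeta|^2=\frac{a^2}2(v-\cos2\tau)\le\frac{\lambda^2}{2(v-1)},
 \qquad(\Re\zeta)^2\le\frac{\lambda^2}{2(v+1)},
\]
so the inner ellipse lies in $\Omega(v,b)$.
Write $\varepsilon_m=\ee^{-L'/2}$, where $L'\sim L$.
The function
\[
 U(\sigma,\tau)=\frac{a^2v}4\bigl\{v-\cosh(2\sigma-\theta)\cos2\tau\bigr\}-L'\,\frac{\theta-\sigma}{\theta}
\]
is harmonic.
It equals $(\Im\zeta)^2/2$ on the outer ellipse and $(v|\zeta|^2-L')/2$ on the inner one.
By~\eqref{eq:ridge}, the hypothesis and the maximum principle, $\log|R|\le U+\log3$ on the ring.
Convexity gives $v-\cosh(2\sigma-\theta)\le2(\theta-\sigma)\sinh\theta$.
Hence
\[
 U(\sigma,0)\le(\theta-\sigma)\Bigl(\frac{\lambda^2}{2\tanh\theta}-\frac{L'}\theta\Bigr)\le-cL(\theta-\sigma),
\]
where the last step uses $b<\tanh(\theta)/\theta$.

For fixed $s\in(-1,0)$, the point $\lambda+s$ eventually lies in the ring, with $\tau=0$ and $\theta-\sigma\ge|s|/(av)$.
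Since $a=O(\sqrt L)$, we conclude that $R(\lambda+s)\to0$.
The log-concave function $g(x)=f_Y(\lambda+x)\ee^{\lambda x+\lambda^2/2}$ satisfies
\begin{equation}\label{eq:tilt}
 \int\ee^{sx}g(x)\,\dd x=\ee^{s^2/2}\{1+R(\lambda+s)\}.
\end{equation}
By (T2), $\int g\to1$.
Thus $R(\lambda)\to0$, which contradicts $|R(\lambda)|=\eta$.
\end{proof}

\subsection{The target in terms of tilted densities}

From now on write $y=(1+\rho)\lambda$, so that $\lambda\to\infty$.
For an alternative pair put
\[
 A(\zeta)=\ee^{-\rho\zeta^2/2}\,\E\ee^{\zeta\tilde S},\qquad B(\zeta)=\ee^{-\zeta^2/2}\,\E\ee^{\zeta\tilde Z}.
\]
If the pair has densities $\tilde h$ and $\tilde f$, define
\[
 g_S(x)=\tilde h(\rho\lambda+x)\,\ee^{\lambda x+\rho\lambda^2/2},\qquad
 g_Z(x)=\tilde f(\lambda+x)\,\ee^{\lambda x+\lambda^2/2}.
\]
Suppose that these converge uniformly and in $L^1$ to bounded positive functions $g_S^\infty$ and $g_Z^\infty$, and that $B(\lambda/2)=O(1)$.
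We claim that
\begin{equation}\label{eq:tail}
 \tilde p\sim n\lambda^{-1}\ee^{-(1+\rho)\lambda^2/2}\,(g_S^\infty*g_Z^\infty)(0).
\end{equation}
Indeed, one observation has density $\ee^{-\lambda x-(1+\rho)\lambda^2/2}(g_S*g_Z)(x)$ at $y+x$, and the convolution converges uniformly to a bounded continuous function.
Integrating over $x>0$ gives the right side of~\eqref{eq:tail} without the factor $n$.
Double exceedances are negligible, since $A(\lambda)=\int g_S=O(1)$ and
\[
 \PP(\tilde X_1>y,\tilde X_2>y)\le\ee^{-\lambda y}\,\E\ee^{\lambda(\tilde X_1+\tilde X_2)/2}
 =A(\lambda)B(\lambda/2)^2\,\ee^{-(1+\rho)\lambda^2/2-\lambda^2/4}.
\]
The Bonferroni inequalities now give~\eqref{eq:tail}.
For the true pair, $g_S$ and $g_Z$ are the $N(0,\rho)$ and $N(0,1)$ densities.
In particular,
\begin{equation}\label{eq:lambda}
 \lambda^2\sim2tL/(1+\rho).
\end{equation}

\subsection{Attainability}

\begin{proof}[Proof of Theorem~\ref{thm:normal} for $t<\kappa$]
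The interval is honest by (T1).
Let $P$ be the true block law.
With probability tending to one, all retained pairs satisfy $|\tilde P(D)^{1/2}-P(D)^{1/2}|\le2L/\sqrt m$ for every open half-space $D$.
It suffices to prove $\tilde p/p\to1$ along an arbitrary deterministic sequence of pairs in $\cC$ with this property.
We may assume $\E\tilde Z=0$.
Put $v_S=1+1/(n\rho)$ and fix $b$ with
\[
 t\rho/(1+\rho)<b<\Theta(v_S).
\]

\emph{Step 1: linear combinations.}
For $\bc\in\R^n$, the true variance of $\sum c_jX_j$ is $Q(\bc)=\rho(\sum c_j)^2+\sum c_j^2$.
Apply Lemma~\ref{lem:proj} to $Q(\bc)^{-1/2}\sum c_j\tilde X_j$.
For each fixed $C$ this gives
\begin{equation}\label{eq:product}
 \Bigl|A\bigl(\zeta\textstyle\sum_jc_j\bigr)\prod_jB(\zeta c_j)-1\Bigr|\le\varepsilon_m\ee^{Q(\bc)|\zeta|^2/2}
\end{equation}
whenever $Q(\bc)(\Re\zeta)^2\le L$ and $Q(\bc)|\zeta|^2\le CL$.
Each factor exists because the summands are independent.

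Define
\[
 \mu=\frac{\rho}{1+(n-1)\rho},\qquad q_S=\rho+\frac1n=\rho v_S,\qquad q_Z=1+\mu .
\]
Minimising $Q$ under one linear constraint gives
\begin{equation}\label{eq:Q}
 Q(\bc)\ge q_S\bigl(\textstyle\sum_jc_j\bigr)^2,\qquad Q(\bc)\ge q_Zc_j^2\quad\text{for each }j .
\end{equation}
Equality holds in the first at $\bc_S=(1/n,\dots,1/n)$.
It holds in the second, for $j=1$, at $\bc_Z=(1,-\mu,\dots,-\mu)$, whose entries sum to $\mu/\rho$.
Since $\rho\ge1$ and $n\ge2$,
\begin{equation}\label{eq:ineq}
 \mu/\rho\le1/n,\qquad v_S\le q_Z\le\min\{2,q_S\},\qquad q_S\le2\rho^2 .
\end{equation}

\emph{Step 2: separating the summands on discs.}
We show that
\begin{equation}\label{eq:disc}
\begin{aligned}
 |A(\zeta)-1|&\le\varepsilon_m\ee^{q_S|\zeta|^2/2}&&\text{if }q_S|\zeta|^2\le bL,\\
 |B(\zeta)-1|&\le\varepsilon_m\ee^{q_Z|\zeta|^2/2}&&\text{if }q_Z|\zeta|^2\le bL .
\end{aligned}
\end{equation}
Fix $b'\in(b,1)$.
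If $Q(\bc)=1$ and $|\zeta|^2\le b'L$, the product in~\eqref{eq:product} is uniformly $1+o(1)$.
Taking $\bc$ proportional to $\bc_S$ and to $\bc_Z$ shows that $A$ and $B$ are analytic and zero-free on the discs $q_S|\zeta|^2\le b'L$ and $q_Z|\zeta|^2\le b'L$, respectively.
Write $\log A=\sum_{k\ge1}A_k\zeta^k$ and $\log B=\sum_{k\ge2}B_k\zeta^k$, and put $B_1=0$.
The coefficients are real.
The $k$th Taylor coefficient of the logarithm of the product is
\[
 P_k(\bc)=A_k\bigl(\textstyle\sum_jc_j\bigr)^k+B_k\sum_jc_j^k .
\]
Cauchy's estimate gives $|P_k(\bc)|\le\varepsilon_m\ee^{r^2/2}r^{-k}$ for $Q(\bc)=1$ and $0<r\le\sqrt{b'L}$.
For $k\ge2$,
\[
 \partial_1\partial_2P_k=k(k-1)A_k\bigl(\textstyle\sum_jc_j\bigr)^{k-2},\qquad
 \partial_1(\partial_1-\partial_2)P_k=k(k-1)B_kc_1^{k-2}.
\]
Apply (T3) in the norm $Q^{1/2}$, at $q_S^{-1/2}\bc_S$ and at $q_Z^{-1/2}\bc_Z$.
Uniformly in $k$ and $r$, this gives
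\[
 |A_k|\le\varepsilon_m\ee^{r^2/2}(\sqrt{q_S}/r)^k,\qquad|B_k|\le\varepsilon_m\ee^{r^2/2}(\sqrt{q_Z}/r)^k .
\]
For $A_1$ the bound follows directly from $P_1$.
Sum the first series with $r=\sqrt{q_S}|\zeta|+1$ and the second with $r=\sqrt{q_Z}|\zeta|+1$.
The extra factors are $\ee^{O(\sqrt L)}=m^{o(1)}$, so the logarithms obey the bounds in~\eqref{eq:disc}.
These bounds tend to zero, and exponentiating proves~\eqref{eq:disc}.

\emph{Step 3: enlarging the regions.}
Let $|\zeta|^2\le nbL$ and $q_S(\Re\zeta)^2\le L$.
With $\bc=\bc_S$, the product in~\eqref{eq:product} is $A(\zeta)B(\zeta/n)^n$.
By~\eqref{eq:ineq}, $q_Z|\zeta/n|^2\le bL$.
Hence~\eqref{eq:disc} and~\eqref{eq:Q} show that $B(\zeta/n)-1$ is both $o(1)$ and at most $\varepsilon_m\ee^{q_S|\zeta|^2/2}$ in modulus.
Dividing by $B(\zeta/n)^n$ extends the bound on $A-1$ in~\eqref{eq:disc} to these $\zeta$.
After rescaling, this is the hypothesis of Lemma~\ref{lem:cont} for $\tilde S/\sqrt\rho$ on $\Omega(v_S,b)$.

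Next let $\zeta\in\Omega(q_Z,b/\rho)$, so that $|\zeta|^2\le bL/(\rho\mu)$.
With $\bc=\bc_Z$, the product is $B(\zeta)A(\mu\zeta/\rho)B(-\mu\zeta)^{n-1}$.
By~\eqref{eq:ineq},
\[
 q_Z|\mu\zeta|^2\le q_Z\frac\mu\rho\,bL\le bL,\qquad
 q_S\Bigl|\frac{\mu\zeta}\rho\Bigr|^2\le\frac{q_S}{\rho^2}\,\frac\mu\rho\,bL\le bL .
\]
The same division gives the hypothesis of Lemma~\ref{lem:cont} for $\tilde Z$ on $\Omega(q_Z,b/\rho)$.
The parameter $b/\rho$ is admissible: the function $v\Theta(v)=\sinh(\theta)/\theta$ is increasing, so
\[
 \frac b\rho<\frac{v_S\Theta(v_S)}{q_S}\le\frac{q_Z\Theta(q_Z)}{q_S}\le\Theta(q_Z).
\]

\emph{Step 4: conclusion.}
By Lemma~\ref{lem:cont}, $A(\xi)\to1$ and $B(\xi)\to1$ uniformly for real $\xi$ with $\xi^2\le2bL/\rho$.
By~\eqref{eq:lambda} and the choice of $b$, this range eventually contains $[0,\lambda+1]$.
Identity~\eqref{eq:tilt} and (T2), applied to $\tilde S/\sqrt\rho$ and $\tilde Z$, show that $g_S$ and $g_Z$ converge to the $N(0,\rho)$ and $N(0,1)$ densities, uniformly and in $L^1$.
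Then~\eqref{eq:tail} gives $\tilde p/p\to1$.
\end{proof}

\subsection{The matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:normal} for $t>\kappa$]
Let $\rho>0$ and $\cosh\theta=1+1/(n\rho)$.
We keep $F$ and perturb the law of $Y=S/\sqrt\rho$.
Let $Y'$ be a conditionally independent copy of $Y$ given the block $X$.
Then $(Y,Y')$ is standard bivariate normal with correlation $\rho/(\rho+1/n)=1/\cosh\theta$.

Let $e_0,e_1,\dots$ be the orthonormal Hermite functions in $L^2(\R)$, scaled so that $e_0(x)$ is proportional to $\exp(-\tfrac12x^2\coth\theta)$.
Mehler's formula reads
\[
 \sum_{k\ge0}\ee^{-k\theta}e_k(x)e_k(x')
 =C\exp\Bigl\{-\frac{x^2+x'^2-2xx'/\cosh\theta}{2\tanh^2\theta}\Bigr\}.
\]
The right side is a constant multiple of the density of $(Y,Y')$.
For $\psi\in L^2(\R)$ we therefore have
\begin{equation}\label{eq:mehler}
 \E\bigl[\E\{\psi(Y)\mid X\}^2\bigr]=\E\,\psi(Y)\psi(Y')=C\sum_{k\ge0}\ee^{-k\theta}\langle\psi,e_k\rangle^2 .
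\end{equation}

Consider the bump $g(x)=e_0(x-\sqrt\rho\,\lambda)$.
The generating function of the Hermite polynomials gives
\[
 \langle g,e_k\rangle^2=\ee^{-N}N^k/k!,\qquad N=\tfrac12\rho\lambda^2\coth\theta .
\]
By~\eqref{eq:lambda}, $N/L\to t/(\kappa\theta)>1/\theta$.
Choose $K=\lceil c_1L\rceil$ with $1/\theta<c_1<t/(\kappa\theta)$, and set
\[
 g_0=\sum_{k<K}\langle g,e_k\rangle e_k,\qquad\psi=g-g_0 .
\]
The Chernoff bound for the Poisson law gives $\|g_0\|_2\le m^{-c}$.
Differentiation maps the span of $e_0,\dots,e_k$ into that of $e_0,\dots,e_{k+1}$, with norm $O(\sqrt{k+1})$.
Together with $\|u\|_\infty^2\le2\|u\|_2\|u'\|_2$, this shows that $g_0$, $g_0'$ and $g_0''$ tend to zero uniformly.
Thus $\psi$ and its first two derivatives are uniformly bounded.
For a small constant $c_2>0$, the function
\[
 \phi(x)\,\frac{1+c_2\psi(x)}{1+c_2\E\psi(Y)}
\]
is therefore a log-concave probability density.
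Let $\tilde S/\sqrt\rho$ have this density.

For our $\psi$, the quantity~\eqref{eq:mehler} is at most $C\ee^{-K\theta}=o(1/m)$.
In particular $\E\psi(Y)\to0$.
The likelihood ratio of one block is $(1+c_2\E\{\psi(Y)\mid X\})/(1+c_2\E\psi(Y))$, so the $\chi^2$ divergence per block is $o(1/m)$.
The total variation distance between the two data laws therefore tends to zero.

On the other hand, $g_S(x)$ converges, uniformly and in $L^1$, to the $N(0,\rho)$ density multiplied by $1+c_2e_0(x/\sqrt\rho)$.
This factor exceeds one everywhere, so~\eqref{eq:tail} gives $\lim\tilde p/p>1$.
Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{The Stability Law for Bounded Tails}\label{sec:bounded}

A probability density is of \emph{type $\alpha$} if it has the form $x^{\alpha-1}\ee^{-\varphi(x)}$ for $x>0$ and vanishes for $x\le0$.
Here $\varphi$ must be convex and infinitely differentiable on $[0,\infty)$, with each derivative of at most polynomial growth.
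We place both upper endpoints at zero, which loses no generality.

\begin{theorem}[Bounded tails]\label{thm:bounded}
Let $-Z$ and $-S$ have fixed densities $f$ and $h$ of types $\alpha\ge1$ and $\beta>1$.
Suppose that $\log n/\log m\to\nu\in[0,\infty)$.
Let $y$ have return period $m^t$, and define $\kappa$ by~\eqref{eq:kappaB}.
Then $y$ is certifiable if $0<t<\kappa$ and is not certifiable if $t>\kappa$.
\end{theorem}

Write $y=-\delta$, so that $\delta\downarrow0$.
As $x\downarrow0$ we have $\bar H(-x)\sim c_Hx^\beta$ and $\bar F(-x)\sim c_Fx^\alpha$, with $c_H,c_F>0$.
Since $\bar H(-\delta/2)\bar G(-\delta/2)\le p\le\bar H(-\delta)\bar G(-\delta)$,
\begin{equation}\label{eq:order}
 p\asymp\delta^\beta\min\{1,n\delta^\alpha\}.
\end{equation}
Thus $\delta=m^{-d+o(1)}$, where $d>0$ is the unique solution of
\[
 t=t(d):=\max\{\beta d,\ (\alpha+\beta)d-\nu\}.
\]
Because $\beta d_*\le1$, we have $\kappa=\max\{1,t(d_*)\}$.

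\subsection{Attainability}\label{sec:attainB}

\begin{proof}[Proof of Theorem~\ref{thm:bounded} for $t<\kappa$]
If $t<1$, the number of block maxima above $y$ is binomial with diverging mean, and an exact binomial interval suffices.
Let $1\le t<\kappa$.
Then $d<d_*$, so $\nu>0$ and $\omega_m=o(\delta)$.
Also $\beta d<1\le t$, which gives $\alpha d>\nu$.
Hence $\delta^\beta$ and $n\delta^\alpha$ both tend to zero and both exceed $m^{-1+c}$.

We use the interval defined by~\eqref{eq:band2}.
For any pair in $\cC$, represent the residuals as quantile transforms of uniform variables.
By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, the uniform empirical distribution function of a block deviates by more than $\omega_m$ with probability at most $2\ee^{-2n\omega_m^2}=2m^{-2}$.
In the median-zero normalisation, it follows that with probability at least $1-2/m$,
\[
 |\hat S_i-S_i|=|\hat W_i-W_i|\le\hat r\le F^{-1}(\tfrac12+2\omega_m)-F^{-1}(\tfrac12-2\omega_m)
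 \quad\text{for all }i.
\]
Applying (T1) to the $S_i$ and to the $W_i$ now proves honesty.

At the true pair the last bound is $O(\omega_m)=o(\delta)$.
Shift the true pair and all retained pairs back by the same constant, so that the true endpoints are zero.
With probability tending to one, every retained pair satisfies
\[
 \bar H(x+C\omega_m)^{1/2}-\frac{2L}{\sqrt m}\le\PP(\tilde S>x)^{1/2}\le\bar H(x-C\omega_m)^{1/2}+\frac{2L}{\sqrt m}
\]
for all $x$, and likewise for $\tilde W$ and $\bar G$.
Along any deterministic sequence of such pairs, and for every real $x$,
\begin{equation}\label{eq:limits}
 u_m(x):=\frac{\PP(\tilde S>\delta x)}{\delta^\beta}\to c_H(-x)_+^\beta,\qquad
 v_m(x):=\frac{\PP(\tilde W>\delta x)}{n\delta^\alpha}\to c_F(-x)_+^\alpha .
\end{equation}
Both functions are log-concave and non-increasing.
Their limits are positive at $-2$ and $-1$ and vanish at $0$.
So there is a constant $C_0$ such that, for large $m$, both are at most $C_0\ee^{C_0|x|}$ for $x\le0$ and at most $C_0\ee^{-(C_0+1)x}$ for $x\ge0$.

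Now
\[
 \frac{\tilde p}{n\delta^{\alpha+\beta}}=\int v_m(-1-x)\,\dd(-u_m)(x).
\]
For each integer $j$, the interval $(j,j+1]$ contributes at most $v_m(-2-j)u_m(j)\le C\ee^{-|j|}$.
On bounded intervals the monotone functions in~\eqref{eq:limits} converge uniformly.
The integral therefore tends to $c_Hc_F\beta\int_0^1(1-x)^\alpha x^{\beta-1}\dd x>0$.
The true pair has the same limit, so $\tilde p/p\to1$.
\end{proof}

\subsection{The resolution of a block}

For $r\in\R$, let $f_r(\mathbf x)=\prod_{j=1}^nf(x_j-r)$.
This is the density of the negated block given $-S=r$.
The next lemma shows that fine oscillations in the law of $r$ are almost invisible, apart from blocks containing a residual close to its endpoint.

\begin{lemma}\label{lem:invisible}
Fix an integer $k\ge1$, a number $0<q<\min\{\alpha,2\}$ and a function $\psi\in C_c^\infty(\R)$.
For $\delta>0$ and all sufficiently small $\Delta>0$ with $n\Delta^q\le1$,
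\[
 \Bigl\|\int\psi^{(k)}(w)f_{\delta w}\,\dd w\Bigr\|_{L^1(\R^n)}\le C\bigl\{n\Delta^\alpha+(\delta/\Delta)^k\bigr\},
\]
where $C$ does not depend on $n$, $\delta$ or $\Delta$.
\end{lemma}

\begin{proof}
Choose an integer $J>2k+\alpha$ and put $\chi(x)=x^J/(1+x^J)$ for $x>0$.
Let $g$ be the probability density proportional to $f(x)\chi(x/\Delta)$.
Since $f(x)\le Cx^{\alpha-1}$, we have $\int f(x)\{1-\chi(x/\Delta)\}\dd x\le C\Delta^\alpha$.
Hence $\|f-g\|_1\le C\Delta^\alpha$, and $g_r(\mathbf x)=\prod_jg(x_j-r)$ satisfies
\begin{equation}\label{eq:replace}
 \|f_r-g_r\|_1\le Cn\Delta^\alpha .
\end{equation}

Extended by zero, $g$ is $k$ times continuously differentiable on $\R$.
For $1\le i\le k$ put $\ell_i=g^{(i)}/g$ on $(0,\infty)$.
The functions $x^i\chi^{(i)}(x)/\chi(x)$ are bounded, so the Leibniz rule gives $|\ell_i(x)|\le C(x^{-i}+x^C)$ uniformly in $\Delta$.
Moreover $w^{-2i}\chi(w)\le w^{-q}$ for all $w>0$.
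It follows that
\[
 \int\ell_i\,g=0,\qquad
 \Delta^{2i}\int\ell_i^2\,g\le C\Delta^{2i}+C\Delta^q\int x^{-q}f(x)\,\dd x\le\frac Cn .
\]
On the set where $g_r>0$,
\[
 \frac{\partial_r^kg_r}{g_r}=(-1)^k\sum_{k_1+\dots+k_n=k}\frac{k!}{k_1!\cdots k_n!}\prod_{j:k_j>0}\ell_{k_j}(x_j-r),
\]
and the derivative vanishes elsewhere.
Group the terms by the set $I=\{j:k_j>0\}$.
Different groups are orthogonal in $L^2(g_r)$, because the coordinates are independent and each $\ell_i$ has mean zero.
The number of terms in a group is bounded in terms of $k$, so its squared norm is at most $C\Delta^{-2k}n^{-|I|}$.
There are at most $n^s$ sets of size $s$, and $1\le s\le k$.
The Cauchy--Schwarz inequality now gives $\|\partial_r^kg_r\|_1\le C\Delta^{-k}$.

After $k$ integrations by parts, $\|\int\psi^{(k)}(w)g_{\delta w}\,\dd w\|_1\le C(\delta/\Delta)^k$.
Combining this with~\eqref{eq:replace} proves the lemma.
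\end{proof}

\subsection{The matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:bounded} for $t>\kappa$]
Here $t>1$ and $d>d_*$.
If $d>1/\beta$, condition $H$ on $(-\infty,-\delta]$.
If $d>(1+\nu)/\alpha$, condition $F$ on this set.
In either case the block law changes by $o(1/m)$ in total variation and $\tilde p=0$, so Lemma~\ref{lem:two} applies.

In the remaining case $\nu/2<d\le1/\beta$.
Since $t>1$, this forces $t=(\alpha+\beta)d-\nu$ and $\alpha d>\nu$.
We can therefore choose $0<q<\min\{\alpha,2\}$ and $\epsilon>0$ with
\[
 q(d-\epsilon)>\nu,\qquad t-\alpha\epsilon>1 .
\]
Fix an integer $k>1/\epsilon$ and put $\Delta=\delta m^\epsilon$, so that $n\Delta^q\to0$.
The function $(1-w)_+^\alpha$ is not a polynomial on $(1/2,2)$.
Hence some $\psi\in C_c^\infty(1/2,2)$ has
\[
 D:=\int\psi^{(k)}(w)(1-w)_+^\alpha\,\dd w\ne0 .
\]
Keep $F$, and replace the density of $-S$ by
\[
 \tilde h(r)=h(r)+c_3\delta^{\beta-1}\psi^{(k)}(r/\delta).
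\]
This function integrates to one.
It equals $h(r)\{1+c_3b_\delta(r/\delta)\}$, where $b_\delta$ is supported in $(1/2,2)$ and is bounded, with its first two derivatives, uniformly in $\delta\le1$.
For $0<r\le2\delta$ we have $(\log h)''\le-(\beta-1)/(4\delta^2)$.
A small constant $c_3>0$ therefore makes $\tilde h$ a log-concave density.

By Lemma~\ref{lem:invisible}, the total variation distance between the two block laws is at most
\[
 C\delta^\beta\bigl\{n\Delta^\alpha+(\delta/\Delta)^k\bigr\}\le C\bigl(m^{-t+\alpha\epsilon}+m^{-k\epsilon}\bigr)=o(1/m).
\]
Since $n\delta^\alpha\to0$,
\[
 \tilde p-p=c_3\delta^\beta\int\psi^{(k)}(w)\,\bar G\bigl(-\delta(1-w)\bigr)\,\dd w\sim c_3c_FD\,n\delta^{\alpha+\beta}.
\]
By~\eqref{eq:order} this has the same order as $p$, and Lemma~\ref{lem:two} applies.
\end{proof}

To obtain~\eqref{eq:law}, note that $\kappa>1$ means $(\alpha+\beta)d_*>1+\nu$.
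The middle term of $d_*$ always satisfies this inequality.
The other two give $\nu<\alpha/\beta$ and $(\alpha+\beta)\nu/2>1+\nu$.
These conditions are compatible exactly when $(\alpha+\beta)/\alpha<(\alpha+\beta)/2$, that is, when $\alpha>2$.

\section{Averages of Single-Block Fits}

With a distribution function $K$ as kernel, the DDEVD estimates $p$ by
\[
 \frac1m\sum_{i=1}^m\Bigl[1-\Bigl\{\frac1n\sum_{j=1}^nK\Bigl(\frac{y-X_{ij}}{h_i}\Bigr)\Bigr\}^n\Bigr].
\]
If each bandwidth $h_i$ depends only on block $i$, this is a special case of
\begin{equation}\label{eq:average}
 \hat p=\sum_{i=1}^m\Psi_i(X_{i1},\dots,X_{in}),\qquad\Psi_i\ge0,
\end{equation}
where the functions $\Psi_i$ may depend arbitrarily on $m$, $n$ and $y$.

\begin{proposition}\label{prop:average}
In the setting of Theorem~\ref{thm:bounded}, let $1<t<\kappa$.
Let $H^*$ and $F^*$ be $H$ and $F$ conditioned on $(-\infty,-\delta/2]$.
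The interval defined by~\eqref{eq:band2} certifies $y$ at each of $(H,F)$, $(H^*,F)$ and $(H,F^*)$.
No estimator of the form~\eqref{eq:average} has relative error tending to zero in probability at all three.
\end{proposition}

\begin{proof}
For $(H^*,F)$, the first limit in~\eqref{eq:limits} becomes $c_H\{(-x)_+^\beta-2^{-\beta}\}_+$.
For $(H,F^*)$, the second becomes $c_F\{(-x)_+^\alpha-2^{-\alpha}\}_+$.
These limits are continuous, positive at $-2$ and $-1$, and zero at $0$.
The limiting integrals are positive, and the bound on $\hat r$ is still $O(\omega_m)$.
The argument of Section~\ref{sec:attainB} therefore proves the first assertion.

Let $p_1$ and $p_2$ be the targets of the two truncated pairs.
In the decomposition
\[
 p=\PP(M>y,\,S\le-\tfrac\delta2)+\PP(M>y,\,W\le-\tfrac\delta2)+\PP(S>-\tfrac\delta2,\,W>-\tfrac\delta2),
\]
the first two terms are asymptotic to $p_1$ and $p_2$.
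The third has order $p=o(1/m)$.
Hence $p_1+p_2\le(1-c)p$ for large $m$.

Start with a sample $X$ from $(H,F)$.
Form $X^{(1)}$ by replacing every block with $S_i>-\delta/2$ by an independent block from $(H^*,F)$.
Form $X^{(2)}$ from $X$ by replacing every block with $W_i>-\delta/2$ by an independent block from $(H,F^*)$.
These are samples from the two truncated pairs.
With probability $1-O(mp)\to1$, no block is replaced in both.
On that event, non-negativity gives
\[
 \hat p(X)\le\hat p(X^{(1)})+\hat p(X^{(2)}).
\]
Vanishing relative error at all three pairs would imply $p\le(1+o(1))(p_1+p_2)$, a contradiction.
\end{proof}

\end{document}
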